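\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[ruled]{algorithm2e}
\usepackage[colorlinks]{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{exple}{Example}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Ot}{\widetilde{\mathcal{O}}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Near-Optimal Weakly Convex Finite-Sum Optimization\\ under Arbitrary Growth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimization of an average of $m$ real-valued weakly convex functions whose subgradients may grow arbitrarily fast. We assume that the initial level set is bounded, and that we know the components' weak convexity moduli and their Lipschitz constants on one ball around the starting point. We give a randomized method that finds an $\eps$-stationary point with high probability using $\Ot(m\eps^{-8/3}+\eps^{-4})$ evaluations of component values and subgradients. The bound is dimension-free, needs no variance assumption, and does not depend on the growth outside the ball, even logarithmically. We also prove that in high dimension no randomized algorithm improves either term in the worst case, apart from logarithmic factors.
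\end{abstract}

\section{Introduction}

We consider the finite-sum problem
\begin{equation}\label{eq:prob}
\min_{x\in\R^n}\; f(x):=\frac1m\sum_{i=1}^m f_i(x),
\end{equation}
where each $f_i:\R^n\to\R$ is $\rho_i$-weakly convex, meaning that $f_i+\frac{\rho_i}{2}\|\cdot\|^2$ is convex. Let $\rho$ be the average modulus and $\Delta$ the initial optimality gap. If the components are $L$-Lipschitz, the stochastic subgradient method finds an $\eps$-stationary point after $\Oc(\rho\Delta L^2\eps^{-4})$ component queries \cite{DD19}. This is $m$ times fewer than the full subgradient method needs.

Many regression losses are not Lipschitz. Take $f_i(x)=|\exp(\ip{a_i}{x})-b_i|$. The slopes of these components grow exponentially, and so can the ratios between them. One component may carry nearly all of $f'(x)$, and which one does so changes with $x$. A uniform sample will usually miss it.

Gao and Deng \cite{GD24} showed that adaptive stepsizes retain the $\eps^{-4}$ rate, with constant probability, under arbitrary growth and bounded level sets. They divide the step either by a known growth function $\mathcal G(\|x\|)$ or by the Lipschitz constant of an independent \emph{reference sample}. The second rule requires the sample Lipschitz constants to have uniformly bounded variance. In both cases the resulting complexity contains the square of a Lipschitz bound over a ball enclosing an enlarged level set. This factor can be exponential in the radius of that set, or worse. The deterministic method of Li, Zhao, Zhu and So \cite{LZZS23} needs no noise condition, but its bound has a similar factor and each step costs $m$ queries.

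These results leave two questions open. Must the growth appear in the complexity at all? And does sampling still save a factor of $m$ when nothing ties the slopes of different components together?

\subsection{Contributions}

We answer both questions for problem \eqref{eq:prob}. Suppose the components have known Lipschitz constants, with average $L$, on a ball of radius $r$ around the starting point. Suppose also that the $\rho_i$ are known and that the initial level set lies within distance $R\ge r$ of that point. Put
\begin{equation}\label{eq:Lambda}
\Lambda:=L+\frac{\Delta+\rho R^2}{r}.
\end{equation}

\begin{enumerate}[leftmargin=*,label=\arabic*)]
\item For $\eps\le\sqrt{\rho\Delta}$, we find an $\eps$-stationary point with high probability using
\begin{equation}\label{eq:rate}
\Ot\bigg(m\,\frac{\rho\Delta\Lambda^{2/3}}{\eps^{8/3}}+\frac{\rho\Delta\Lambda^{2}}{\eps^{4}}\bigg)
\end{equation}
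queries (\textbf{Theorem \ref{thm:main}}). The growth outside the ball does not appear, and the $\eps^{-4}$ term depends on $m$ only logarithmically. The main tool replaces the reference sample by a \emph{reference point}. After a transformation of the components, one pass at a point gives importance weights that are valid on a whole ball around it. For convex components the method finds an $\eps$-minimizer in $\Ot(m\eps^{-2/3}+\eps^{-2})$ queries (\textbf{Theorem \ref{thm:cvx}}).

\item We prove that \eqref{eq:rate} is optimal up to logarithmic factors among randomized algorithms in high dimension (\textbf{Theorem \ref{thm:lower}}). The lower bound holds for every $m$, for $L\gtrsim\sqrt{\rho\Delta}\gtrsim\eps$, with $r=\Delta/L$ and $R=\sqrt{\Delta/\rho}$. In this regime $\Lambda=3L$. So the cost of giving up Lipschitz continuity outside the ball is, up to logarithms, exactly the additive term $m\rho\Delta L^{2/3}\eps^{-8/3}$.
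\end{enumerate}

The setting of \cite{GD24} also covers infinite populations and general stochastic models, which ours does not. Some restriction of this kind is necessary. Our lower bound tends to infinity with $m$, so for general distributions no bound in terms of $(\rho,\Delta,L,r,R,\eps)$ exists.

\paragraph{Other related works}
Stochastic methods for non-Lipschitz problems have been analyzed through Bregman geometry \cite{Lu19,DDM18}, stronger models or clipping \cite{AD19,MJ21}, and prescribed bounds on the subgradients or the noise \cite{Gri19,ZZZ23,Kov26,FKUH26}. Convex finite sums under generalized smoothness are studied in \cite{RFGS26}. The use of an interior ball and a perspective function in place of a Lipschitz constant comes from the deterministic radial methods of Renegar \cite{Ren16} and Grimmer \cite{Gri18}.

The closest algorithmic work concerns the \emph{maximum} of $m$ convex \emph{Lipschitz} functions, whose complexity is $\widetilde\Theta(m\eps^{-2/3}+\eps^{-2})$ \cite{CJJS21,ACJJS21}; see \cite{CH22,CJJS24} for extensions. Those papers combine the local stability of softmax weights with ball acceleration \cite{CJJ20}, and we follow that plan. Our transformation supplies a substitute for the softmax that applies to sums of arbitrary convex functions. Our acceleration scheme uses averaging ideas from \cite{Lan16,Cut19} and a reflected query point similar to that of \cite{Mal15}.

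For Lipschitz weakly convex functions, the lower bound $\Omega(\rho\Delta L^2\eps^{-4})$ is due to Li and Pan \cite{LP26}; see also \cite{Liu26}. The new part of our lower bound is the term $m\eps^{-8/3}$. Its construction borrows randomly assigned links from \cite{CJJS21}, product-type coupling from \cite{CDHS20}, random rotations from \cite{WS16}, and a radial cap from \cite{DG20}.

\section{Preliminaries}

\paragraph{Notations}
The norm is Euclidean, $\B(x,r)$ is a closed ball, $\Pi_Z$ is the projection onto $Z$, and $s_+=\max\{s,0\}$. For a $\rho$-weakly convex $f$ we set $\partial f(x)=\partial(f+\frac\rho2\|\cdot\|^2)(x)-\rho x$. Logarithms are natural. The symbols $\Oc$ and $\Omega$ hide universal constants, and $\Ot$ also hides logarithmic factors.

\paragraph{Envelope smoothing}
Following \cite{DD19}, we measure stationarity with the Moreau envelope $f_{1/2\rho}(x)=\min_y\{f(y)+\rho\|y-x\|^2\}$. The minimizer $\hat x$ is unique, and
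\begin{equation}\label{eq:moreau}
\nabla f_{1/2\rho}(x)=2\rho(x-\hat x)\in\partial f(\hat x).
\end{equation}
We call $x$ \emph{$\eps$-stationary} if $\|\nabla f_{1/2\rho}(x)\|\le\eps$.

\paragraph{Assumptions}
We place the starting point at the origin.
\begin{enumerate}[leftmargin=35pt,itemsep=2pt,label=\textbf{A\arabic*:},ref=\textbf{A\arabic*}]
\item A query $(i,x)$ returns $f_i(x)$ and $f_i'(x)$, where $f_i'$ is a fixed measurable selection of $\partial f_i$.\label{A1}
\item Each $f_i:\R^n\to\R$ is $\rho_i$-weakly convex, and $\rho:=\frac1m\sum_i\rho_i>0$.\label{A2}
\item Each $f_i$ is $L_i$-Lipschitz on $\B(0,r)$, and $L:=\frac1m\sum_iL_i$.\label{A3}
\item $f(0)-\inf f\le\Delta$.\label{A4}
\item $\{x:f(x)\le f(0)\}\subseteq\B(0,R)$, where $R\ge r$.\label{A5}
\end{enumerate}

\begin{rem}
A real-valued weakly convex function is Lipschitz on every ball, so \ref{A3} only names constants. Our main algorithm uses $\rho_i$, $L_i$ and $r$, but neither $\Delta$ nor $R$. A real-valued weakly convex regularizer can be added to every component.
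\end{rem}

\begin{exple}[Exponential regression]
Let $f_i(x)=|\exp(\ip{a_i}{x})-b_i|$ with $b_i>0$. Then \ref{A2} and \ref{A3} hold with $\rho_i=b_i\|a_i\|^2$, $r\le1/\max_i\|a_i\|$ and $L_i=3\|a_i\|$. The Lipschitz constant of $f_i$ on $\B(0,R)$ is $\|a_i\|\exp(\|a_i\|R)$, whereas $\Lambda$ is quadratic in $R$.
\end{exple}

\paragraph{Structure of the paper}
\textbf{Section \ref{sec:ref}} constructs the sampling weights. \textbf{Sections \ref{sec:cvx}} and \textbf{\ref{sec:wc}} apply them to convex and weakly convex problems. \textbf{Section \ref{sec:lower}} gives the lower bound. All proofs are in the appendix.

\section{Importance sampling under arbitrary growth}\label{sec:ref}

We begin with a convex average $h=\frac1m\sum_ih_i$, accessed as in \ref{A1}, and the task of finding a point with $h\le0$.
\begin{enumerate}[leftmargin=35pt,label=\textbf{B\arabic*:},ref=\textbf{B\arabic*}]
\item Each $h_i:\R^n\to\R$ is convex, $h_i\le V_i$ on $\B(0,r)$ for a known number $V_i$, and $h(0)>0$.\label{B1}
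\end{enumerate}
Set $G:=\frac1{mr}\sum_iV_i>0$ and $M:=3m$.

We would like to sample each component in proportion to its slope. However, a component can be flat at one point and arbitrarily steep next to it, so the weights cannot be reused. We therefore modify the components so that their slopes change gradually.

\subsection{Lifting the components}

Write $z=(x,s)\in\R^n\times\R$ and $\e=(0,1)$. Define the perspective
\[
H_i(x,s):=\frac sr\Big[h_i\Big(\frac{rx}{s}\Big)-V_i\Big]\quad(s>0),\qquad H_i(x,s):=+\infty\quad(s\le0).
\]
Increasing $s$ pulls the argument of $h_i$ toward the origin. We let each component increase $s$ by its own \emph{lag} $w\ge0$, at a price that grows exponentially up to a cap. Given $t>0$, define
\begin{gather*}
\theta(w):=G\int_0^w\min\{\exp(u/t),M\}\,du,\\
\phi_i(z):=\inf_{w\ge0}\{H_i(z+w\e)+\theta(w)\},\qquad
\Phi(z):=\frac1m\sum_{i=1}^m\phi_i(z)+Gs .
\end{gather*}
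The first lemma shows that it suffices to make $\Phi$ slightly negative.

\begin{lem}\label{lem:lift}
Suppose \ref{B1} holds.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item Each $\phi_i$ is finite and convex, and $\phi_i(z+(v,b))\le\phi_i(z)$ whenever $\|v\|\le b$.
\item $\Phi(y,r)\le h(y)$ for all $y\in\R^n$.
\item Let $z=(x,s)$ and $w_1,\dots,w_m\ge0$ satisfy $\frac1m\sum_i[H_i(z+w_i\e)+\theta(w_i)]+Gs\le-Gt\log m$. Then $y=rx/(s+\max_iw_i)$ satisfies $h(y)\le0$.
\end{enumerate}
\end{lem}

Each $\phi_i$ can be evaluated by bisection, at a cost that does not depend on the growth of $h_i$.

\begin{lem}\label{lem:eval}
Suppose \ref{B1} holds. Given $i$, $z$ and $\gamma>0$, a deterministic procedure makes $\Oc(\log(2+MG(\|z\|+t\log M)/\gamma))$ queries to $h_i$. It returns a lag $w_i(z)\ge0$, the finite value $U_i(z)=H_i(z+w_i(z)\e)+\theta(w_i(z))$, and a vector $\zeta_i(z)=(g,-p)$ with $\|g\|\le p$, such that
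\begin{equation}\label{eq:minorant}
\phi_i(z')\ge U_i(z)-\gamma+\ip{\zeta_i(z)}{z'-z}\qquad\text{for all }z'.
\end{equation}
\end{lem}

A \emph{pass} at $z=(x,s)$ runs this procedure for all $i$. It gives $U(z):=\frac1m\sum_iU_i(z)+Gs$, which satisfies $\Phi(z)\le U(z)\le\Phi(z)+\gamma$.

\subsection{Reference points}

After a pass at a reference point $c$, define
\[
\ell_i:=\theta'(w_i(c)),\qquad \ell:=\frac1m\sum_i\ell_i\ge G.
\]
To \emph{sample a direction} at another point $z$, draw $i$ with probability $\ell_i/(m\ell)$ and return
\[
\xi:=\frac{\zeta_i(z)}{\ell_i}+\frac G\ell\,\e .
\]

\begin{lem}\label{lem:ref}
Suppose \ref{B1} holds, and let $\sigma=t/32$ and $\gamma\le G\sigma/4$. For every $c$ and every $z\in\B(c,\sigma)$:
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $\|\xi\|\le11$ always.
\item $\Phi(z')\ge\Phi(z)-\gamma+\ell\ip{\E\xi}{z'-z}$ for all $z'$.
\item If $\ell\ge10G$, then $\Phi(c+t\e)\le\Phi(z)-4\sigma\ell$.
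\end{enumerate}
\end{lem}

Parts (a) and (b) give a bounded direction whose mean is a positive multiple of an approximate subgradient. The reference sample of \cite{GD24} plays the same role. In that analysis a large normalizer shortens the step, and this is how the growth enters the rate. Part (c) removes the difficulty: when the normalizer is large, a known point improves the objective by a proportionally large amount.

\section{Convex optimization under local Lipschitzness}\label{sec:cvx}

Suppose that $h(\bar x)\le\Gamma$, and that we hope for a point with $h\le-\Gamma$ within distance $D_0$ of $\bar x$. Given $\Gamma,D_0>0$ and $\delta\in(0,1)$, set
\begin{equation}\label{eq:param}
\begin{gathered}
\kappa=\max\Big\{\frac{GD_0}{\Gamma},\log M\Big\},\quad D=\frac{\kappa\Gamma}{G},\quad t=\frac{\Gamma}{2G\log M},\quad \sigma=\frac t{32},\quad T=\Big\lceil\Big(\frac{2D}\sigma\Big)^{2/3}\Big\rceil,\\
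\beta=\frac D{\sqrt T},\quad \gamma=\frac{\Gamma}{256T},\quad \alpha=\frac{\Gamma}{10^4G},\quad J=\Big\lceil\frac{\beta^2}{242\alpha^2}\Big\rceil,\quad K=T\Big\lceil664+288\log\frac1\delta\Big\rceil .
\end{gathered}
\end{equation}

\begin{algorithm}[h]
\DontPrintSemicolon
\textbf{Input} $(h_i,V_i)_{i\le m}$, $\bar x$, $\Gamma$, $D_0$, $\delta$\;
Set $a^1=z=(\bar x,r)$ and $Z=\B(a^1,D)$. Make a pass at $a^1$\;
\For{$k=1,\dots,K$}{
Set $z^k=z$ and $c^k=(1-\frac1T)a^k+\frac1Tz^k$. Make a pass at $c^k$\;
\Repeat{$\|z-z^k\|>\beta$, or $J$ steps have been made in this epoch}{
Set $q=(1-\frac1T)a^k+\frac1T(2z-z^k)$\;
Sample a direction $\xi$ at $q$ with reference point $c^k$, and set $z\leftarrow\Pi_Z(z-\alpha\xi)$\;
}
Let $\bar q^k$ be the average of this epoch's points $q$. Make passes at $\bar q^k$ and $c^k+t\e$\;
Let $a^{k+1}$ minimize $U$ over $\{a^k,\ \bar q^k,\ c^k+t\e\}$\;
\lIf{$U(a^{k+1})\le-\Gamma/2$}{\Return the point $y$ of Lemma \ref{lem:lift}(c) for $a^{k+1}$ and its lags}
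}
\Return \texttt{none}
\caption{Reflected stochastic descent with reference points}\label{alg:inner}
\end{algorithm}

\textbf{Algorithm \ref{alg:inner}} makes a new reference pass whenever $z$ has moved a distance $\beta$, so we must bound how often this happens. This is the purpose of the reflected point $2z-z^k$. For any comparator $z^\star$,
\[
\ip{\xi}{2z-z^k-z^\star}=\ip{\xi}{z-z^\star}+\ip{\xi}{z-z^k}.
\]
The usual regret bound applies to both terms. For the second it gives the negative quantity $-\frac12\|z^{k+1}-z^k\|^2$. An epoch that ends early therefore makes as much progress as one that runs to its full length.

\begin{thm}\label{thm:inner}
Suppose \ref{B1} holds and $h(\bar x)\le\Gamma$. Algorithm \ref{alg:inner} makes
\[
\Oc\Big(\big(m(\kappa\log M)^{2/3}+\kappa^2\big)\,\log\frac2\delta\,\log\Big(M\kappa+\frac{MG(\|\bar x\|+r)}{\Gamma}\Big)\Big)
\]
queries, and any point $y$ that it returns satisfies $h(y)\le0$. If some $y^\star\in\B(\bar x,D_0)$ has $h(y^\star)\le-\Gamma$, then it returns a point with probability at least $1-\delta$.
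\end{thm}

Restarting with decreasing values of $\Gamma$ solves the convex problem.

\begin{thm}\label{thm:cvx}
Suppose each $f_i$ is real-valued and convex, and that \ref{A1} and \ref{A3} to \ref{A5} hold with known constants. Let $0<\eps\le\Delta$, $\delta\in(0,1)$ and $\kappa_\eps=(L+\Delta/r)R/\eps$. A point with $f(x)-\min f\le\eps$ can be found with probability at least $1-\delta$ using $\Ot(m\kappa_\eps^{2/3}+\kappa_\eps^2)$ queries. The hidden factor is polylogarithmic in $m\kappa_\eps/\delta$.
\end{thm}

\section{Weakly convex optimization under local Lipschitzness}\label{sec:wc}

For weakly convex components we use an inexact proximal point loop, as in \cite{DG19}. The proximal term makes every component convex. It raises the upper bounds $V_i$ on the initial ball by only $\Oc(\rho R^2)$ on average, so the same ball serves for the whole run.

\begin{algorithm}[h]
\DontPrintSemicolon
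\textbf{Input} $\eps$, $\delta$. Set $x^1=0$, $\Gamma=\eps^2/(16\rho)$ and $D_0=\eps/(2\rho)$\;
\For{$k=1,2,\dots$}{
Define $h_i(y)=f_i(y)+\frac{\rho_i+\rho}{2}\|y-x^k\|^2-f(x^k)+\Gamma$\;
Set $V_i=f_i(0)+L_ir+\frac{\rho_i+\rho}2(\|x^k\|+r)^2-f(x^k)+\Gamma$\;
Run Algorithm \ref{alg:inner} with input $(h_i,V_i)_{i\le m}$, $x^k$, $\Gamma$, $D_0$, $\delta/(2k^2)$\;
\leIf{it returns a point $y$}{set $x^{k+1}=y$}{\Return $x^k$}
}
\caption{Proximal descent under arbitrary growth}\label{alg:outer}
\end{algorithm}

\begin{thm}\label{thm:main}
Suppose \ref{A1} to \ref{A5} hold. Let $0<\eps\le\sqrt{\rho\Delta}$ and $\delta\in(0,1)$, and let $\Lambda$ be as in \eqref{eq:Lambda}. Algorithm \ref{alg:outer} always stops after
\[
\Oc\bigg(\frac{\rho\Delta}{\eps^2}\Big[m\Big(\frac\Lambda\eps\Big)^{2/3}+\Big(\frac\Lambda\eps\Big)^2\Big]\log^4\frac{m\Lambda}{\eps\delta}\bigg)
\]
queries, and its output is $\eps$-stationary with probability at least $1-\delta$.
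\end{thm}

When $m\le(\Lambda/\eps)^{4/3}$, this matches, up to logarithms, the cost of the stochastic subgradient method on globally $\Lambda$-Lipschitz components. For larger $m$ it amounts to $\Ot(\eps^{-8/3})$ passes over the data, compared with $\Oc(\eps^{-4})$ for the full subgradient method.

\begin{rem}\label{rem:nolevel}
The iterates always satisfy $\|x^k\|\le2\Delta/\eps$. Hence the theorem also holds without \ref{A5} if $R$ is replaced by $\max\{r,2\Delta/\eps\}$. The bound is then still polynomial and independent of the growth, but has larger exponents.
\end{rem}

\section{Lower bound under local Lipschitzness}\label{sec:lower}

We now show that both terms are needed. An algorithm may choose its queries and its output as arbitrary measurable functions of a random seed and the earlier replies.

\begin{thm}\label{thm:lower}
There are universal constants $c,C>0$ with the following property. Let $m\ge1$ and $\rho,\Delta,L,\eps>0$ satisfy $L\ge C\sqrt{\rho\Delta}$ and $\eps\le c\sqrt{\rho\Delta}$. Put $r=\Delta/L$ and $R=\sqrt{\Delta/\rho}$, so that $\Lambda=3L$. Let $n$ be sufficiently large in terms of these parameters. For every randomized algorithm that makes at most
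\[
c\,\frac{\rho\Delta}{\eps^2}\Big[m\Big(\frac L\eps\Big)^{2/3}+\Big(\frac L\eps\Big)^2\Big]
\]
queries, there is an instance on $\R^n$ satisfying \ref{A1} to \ref{A5}, with $\rho_i=\rho$ and $L_i=L$, on which its output is $\eps$-stationary with probability at most $1/8$.
\end{thm}

\subsection{The hard instance}

The auxiliary notation of Sections \ref{sec:ref} and \ref{sec:cvx} is not used here. Fix integers $P\ge1$, $T\ge4$ and $8\le N\le PT^3$, and set
\[
d=NPT,\qquad A=8PT^2\ge8\sqrt d,\qquad \eta=\frac1{100T},\qquad r_0=\frac dA,\qquad \mathcal U=[-\eta,1]^d.
\]
A vector $u\in\R^d$ consists of $P$ \emph{chains} $(u_{p,1},\dots,u_{p,NT})$, and we put $u_{p,0}=1$. With one more variable $v\in\R$, define the \emph{links}
\[
\psi_{p,j}(u,v)=u_{p,j-1}-u_{p,j}-\tfrac1T-v .
\]
Each link has an \emph{owner} $\pi(p,j)\in\{1,\dots,m\}$. Let $\chi(s)=1-\cos s$ on the interval where this increases from $\chi(0)=0$ to $2$, and extend $\chi$ by constants on both sides. Define
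\begin{align*}
W(u)&=-\sum_{p,j}\chi(u_{p,j-1}+1)\,\chi(u_{p,j}-\eta),\\
F_i(u,v)&=W(u)+A\dist(u,\mathcal U)+Av+2mA\max\Big\{0,\ -v,\ \max_{\pi(p,j)=i}\psi_{p,j}(u,v)\Big\}.
\end{align*}
The smooth term $W$ pushes coordinates above $\eta$ toward $1$, and the links pull the next coordinates along. Each chain thus carries a front that can advance until it reaches the end of the chain. A coordinate ahead of the front is visible only to the owner of the link that leads to it.

Finally we hide the coordinates. Let $Q\in\R^{(n-1)\times d}$ have orthonormal columns and let $\bar u_{p,j}=(1-j/T)_+$. For $x=(y,y_0)\in\R^{n-1}\times\R$, put $u(x)=\bar u+Q^\top y$, $z(x)=(u(x),2r_0+y_0)$, and
\begin{equation}\label{eq:hard}
f_i(x)=\max\big\{F_i(z(x)),\ 14mA(\|x\|-16\sqrt d)\big\}+A\big(\|x\|-8\sqrt d\big)_+ .
\end{equation}
We call the second entry of this maximum the \emph{cap}. The oracle differentiates the first maximal branch of each maximum, in a fixed order. It uses the zero subgradient for the distance and the positive part wherever they vanish.

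\begin{lem}\label{lem:reg}
Each $f_i$ in \eqref{eq:hard} is $6$-weakly convex, and is $3A$-Lipschitz on $\B(0,r_0)$. Moreover $f(0)-\inf f\le6d$ and $\{f\le f(0)\}\subseteq\B(0,9\sqrt d)$.
\end{lem}

\begin{lem}\label{lem:slope}
If $\dist(0,\partial f(x))\le\sqrt{PT}/100$, then $\|x\|\le8\sqrt d$ and at least $d/2$ coordinates of $u(x)$ exceed $1/2$.
\end{lem}

\begin{lem}\label{lem:hide}
Draw $Q$ and all the owners uniformly and independently. Consider an algorithm making at most $K$ queries, where either $K\le d/4$, or $P=1$ and $K\le md/256$. Let $n$ be sufficiently large in terms of $d$ and $K$. With probability at least $7/8$, its output $x$ either has $\|x\|>32\sqrt d$, or has at least $5d/8$ coordinates of $u(x)$ in $[-\eta,\eta]$.
\end{lem}

After rescaling, $N$ is of order $\rho\Delta/\eps^2$ and $PT^3$ is of order $(L/\eps)^2$. The choice $P=1$ gives the first term of \textbf{Theorem \ref{thm:lower}}, and the choice $T=4$ gives the second.

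\section{Conclusions}

For weakly convex finite sums with a bounded initial level set, Lipschitz bounds on one ball suffice for the complexity $\Ot(m\eps^{-8/3}+\eps^{-4})$, whatever the growth elsewhere. In high dimension this is worst-case optimal up to logarithms. We have not optimized constants or tested the method numerically. It remains open whether the same bound can be attained without knowing the individual constants $\rho_i$ and $L_i$.

\begin{thebibliography}{99}\small
\bibitem{ACJJS21} H. Asi, Y. Carmon, A. Jambulapati, Y. Jin, and A. Sidford. Stochastic bias-reduced gradient methods. \emph{NeurIPS}, 2021.
\bibitem{AD19} H. Asi and J. C. Duchi. Stochastic (approximate) proximal point methods: Convergence, optimality, and adaptivity. \emph{SIAM J. Optim.}, 2019.
\bibitem{CDHS20} Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. \emph{Math. Program.}, 2020.
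\bibitem{CH22} Y. Carmon and D. Hausler. Distributionally robust optimization via ball oracle acceleration. \emph{NeurIPS}, 2022.
\bibitem{CJJ20} Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford, and K. Tian. Acceleration with a ball optimization oracle. \emph{NeurIPS}, 2020.
\bibitem{CJJS21} Y. Carmon, A. Jambulapati, Y. Jin, and A. Sidford. Thinking inside the ball: Near-optimal minimization of the maximal loss. \emph{COLT}, 2021.
\bibitem{CJJS24} Y. Carmon, A. Jambulapati, Y. Jin, and A. Sidford. A whole new ball game: A primal accelerated method for matrix games and minimizing the maximum of smooth functions. \emph{SODA}, 2024.
\bibitem{Cut19} A. Cutkosky. Anytime online-to-batch, optimism and acceleration. \emph{ICML}, 2019.
\bibitem{DD19} D. Davis and D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. \emph{SIAM J. Optim.}, 2019.
\bibitem{DDM18} D. Davis, D. Drusvyatskiy, and K. J. MacPhee. Stochastic model-based minimization under high-order growth. arXiv:1807.00255, 2018.
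\bibitem{DG19} D. Davis and B. Grimmer. Proximally guided stochastic subgradient method for nonsmooth, nonconvex problems. \emph{SIAM J. Optim.}, 2019.
\bibitem{DG20} J. Diakonikolas and C. Guzm\'an. Lower bounds for parallel and randomized convex optimization. \emph{JMLR}, 2020.
\bibitem{FKUH26} A. Fazla, E. C. Kaya, A. Upadhyay, and A. Hashemi. Lower bounds and proximally anchored SGD for non-convex minimization under unbounded variance. arXiv:2604.16620, 2026.
\bibitem{GD24} W. Gao and Q. Deng. Stochastic weakly convex optimization beyond Lipschitz continuity. arXiv:2401.13971, 2024.
\bibitem{Gri18} B. Grimmer. Radial subgradient method. \emph{SIAM J. Optim.}, 2018.
\bibitem{Gri19} B. Grimmer. Convergence rates for deterministic and stochastic subgradient methods without Lipschitz continuity. \emph{SIAM J. Optim.}, 2019.
\bibitem{Kov26} D. Kovalev. Stochastic non-smooth convex optimization with unbounded gradients. arXiv:2605.15522, 2026.
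\bibitem{Lan16} G. Lan. Gradient sliding for composite optimization. \emph{Math. Program.}, 2016.
\bibitem{LP26} J. Li and S. Pan. Optimal oracle complexity for weakly convex optimization. arXiv:2608.03246, 2026.
\bibitem{LZZS23} X. Li, L. Zhao, D. Zhu, and A. M.-C. So. Revisiting subgradient method: Complexity and convergence beyond Lipschitz continuity. arXiv:2305.14161, 2023.
\bibitem{Liu26} K. Liu. Randomized parallel complexity of weakly convex optimization. arXiv:2611.07675, 2026.
\bibitem{Lu19} H. Lu. ``Relative continuity'' for non-Lipschitz nonsmooth convex optimization using stochastic (or deterministic) mirror descent. \emph{INFORMS J. Optim.}, 2019.
\bibitem{MJ21} V. V. Mai and M. Johansson. Stability and convergence of stochastic gradient clipping: Beyond Lipschitz continuity and smoothness. \emph{ICML}, 2021.
\bibitem{Mal15} Y. Malitsky. Projected reflected gradient methods for monotone variational inequalities. \emph{SIAM J. Optim.}, 2015.
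\bibitem{Ren16} J. Renegar. ``Efficient'' subgradient methods for general convex optimization. \emph{SIAM J. Optim.}, 2016.
\bibitem{RFGS26} M. Rudomanov, I. Fomin, A. V. Gasnikov, and F. S. Stonyakin. Descending Everest, Part II: Oracle complexity of minimizing a sum of convex $(L_0,L_1)$-smooth functions. arXiv:2611.04171, 2026.
\bibitem{WS16} B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. \emph{NeurIPS}, 2016.
\bibitem{ZZZ23} D. Zhu, L. Zhao, and S. Zhang. A unified analysis on the subgradient upper bounds for the subgradient methods minimizing composite nonconvex, nonsmooth and non-Lipschitz functions. arXiv:2308.16362, 2023.
\end{thebibliography}

\newpage
\appendix
\section*{Appendix}

\paragraph{Structure of the appendix}
\textbf{Sections \ref{app:ref}}, \textbf{\ref{app:cvx}} and \textbf{\ref{app:wc}} prove the upper bounds. \textbf{Section \ref{app:lower}} proves the lower bound and can be read independently.

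\section{Proof of results in Section \ref{sec:ref}}\label{app:ref}

\subsection{Auxiliary facts}

The numbers $V_i-h_i(0)$ are nonnegative and their average is $Gr-h(0)\le Gr$. Hence
\begin{equation}\label{eq:Vi}
0\le V_i-h_i(0)\le mGr .
\end{equation}
Call $(g,p)$ a \emph{cut} for $H_i$ if $\|g\|\le p$ and $H_i(x,s)\ge\ip gx-ps$ for all $(x,s)$. A convex combination of cuts is a cut. A cut remains one when $p$ is increased, because $H_i=+\infty$ for $s\le0$.

A query at $y$ gives
\[
g=h_i'(y),\qquad p=\big(V_i-h_i(y)+\ip gy\big)/r .
\]
The subgradient inequality reads $h_i(y')-V_i\ge\ip g{y'}-pr$ for all $y'$. Maximizing over $\B(0,r)$ gives $\|g\|\le p$. Taking $y'=rx/s$ shows that $(g,p)$ is a cut, and that it is tight whenever $s>0$ and $rx/s=y$.

Suppose $\|y\|\le r/2$. Then $\ip gy\le h_i(2y)-h_i(y)\le V_i-h_i(y)$. Also $h_i(0)\le\frac23h_i(y)+\frac13h_i(-2y)$, which gives $V_i-h_i(y)\le\frac32(V_i-h_i(0))$. By \eqref{eq:Vi},
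\begin{equation}\label{eq:psmall}
\|y\|\le r/2\quad\Longrightarrow\quad p\le3mG=MG .
\end{equation}
Finally, $\theta$ is convex and continuously differentiable, and for $w,b\ge0$,
\begin{equation}\label{eq:theta}
G\le\theta'(w)\le MG,\qquad \theta'(w+b)\le\exp(b/t)\,\theta'(w).
\end{equation}

\subsection{Proof of Lemma \ref{lem:lift}}

(a) The perspective $H_i$ is convex, so its partial minimization $\phi_i$ is convex. Taking $w$ large shows $\phi_i<\infty$. The cut from $y=0$ has $p\le MG$, so $\theta(w)-pw$ is bounded below and $\phi_i>-\infty$.

Since $H_i$ is convex and positively homogeneous, it is subadditive. If $b>0$ and $\|v\|\le b$, then $H_i(v,b)\le0$ by \ref{B1}. Hence $H_i(z+(v,b))\le H_i(z)$ for all $z$, and $\phi_i$ inherits this inequality.

(b) For $s>0$ we have
\begin{equation}\label{eq:persp}
\frac1m\sum_iH_i(x,s)+Gs=\frac sr\,h\Big(\frac{rx}s\Big).
\end{equation}
Take $(x,s)=(y,r)$ and use $\phi_i\le H_i$.

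(c) Let $w=\max_iw_i$. The hypothesis forces $s+w>0$. By \eqref{eq:persp}, the monotonicity of $H_i$, and $\sum_i\theta(w_i)\ge\theta(w)$,
\[
\frac{s+w}{r}\,h(y)\le\frac1m\sum_iH_i(z+w_i\e)+Gs+Gw\le-Gt\log m+Gw-\frac{\theta(w)}m .
\]
Since $\theta'\ge mG$ on $[t\log m,\infty)$, we have $\theta(w)\ge mG(w-t\log m)$. The right side is therefore nonpositive. \qed

\subsection{Proof of Lemma \ref{lem:eval}}

Let $z=(x,s)$. When $s+w>0$, a query at $rx/(s+w)$ gives a cut $(g(w),p(w))$ that is tight at $z+w\e$.

If $s>0$ and $p(0)\le G$, return the lag $0$ and this cut. Then \eqref{eq:minorant} holds because $\theta(w')\ge p(0)w'$ for all $w'\ge0$.

Otherwise start from $w_-=(-s)_+$ and $w_+=|s|+2\|x\|+t\log M$. We maintain the invariant
\[
p(w_+)\le\theta'(w_+),\qquad\text{and either }\ s+w_-=0\ \text{ or }\ p(w_-)>\theta'(w_-).
\]
It holds initially by \eqref{eq:psmall}. Bisect until $\omega:=w_+-w_-\le\gamma/(2MG)$, which takes the stated number of queries. Return the lag $w_+$, and put
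\[
p=\max\{p(w_+),\theta'(w_-)\}\in[\theta'(w_-),\theta'(w_+)].
\]
We choose $g$ so that $(g,p)$ is a cut and
\begin{equation}\label{eq:neartight}
\ip gx-p(s+w_+)\ge H_i(z+w_+\e)-MG\omega .
\end{equation}
If $p=p(w_+)$ or $s+w_-=0$, take $g=g(w_+)$. The loss relative to the tight cut is $(p-p(w_+))(s+w_+)\le MG\omega$.

In the remaining case $p(w_+)<p<p(w_-)$. Write $p=\lambda p(w_-)+(1-\lambda)p(w_+)$ and let $g$ be the same combination of $g(w_-)$ and $g(w_+)$. At $z+w_+\e$ the cut from $w_-$ has value
\[
H_i(z+w_-\e)-p(w_-)\omega\ge H_i(z+w_+\e)-p(w_-)\omega .
\]
Since $\lambda p(w_-)\le p\le MG$, inequality \eqref{eq:neartight} follows.

The convex function $\theta(w)-pw$ attains its minimum over $w\ge0$ in $[w_-,w_+]$. That minimum is therefore at least $\theta(w_+)-pw_+-MG\omega$. With $\zeta_i(z)=(g,-p)$, for all $z'=(x',s')$ and $w'\ge0$,
\begin{align*}
H_i(z'+w'\e)+\theta(w')&\ge\ip g{x'}-ps'+\theta(w')-pw'\\
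&\ge\ip{\zeta_i(z)}{z'-z}+\ip gx-p(s+w_+)+\theta(w_+)-MG\omega\\
&\ge\ip{\zeta_i(z)}{z'-z}+U_i(z)-\gamma .
\end{align*}
Taking the infimum over $w'$ completes the proof. \qed

\subsection{Proof of Lemma \ref{lem:ref}}

Write $w_i=w_i(c)$ and $U_i=U_i(c)$. For $0\le b\le3\sigma$, use the lag $w_i+b$ at the point $c-b\e$. By \eqref{eq:theta} and $\exp(3/32)\le1.1$,
\[
\phi_i(c-b\e)\le U_i+1.1\,b\,\ell_i .
\]
For $z\in\B(c,\sigma)$, the vector $z-(c-2\sigma\e)$ has the form $(v,b)$ with $\|v\|\le b$. Lemma \ref{lem:lift}(a) gives
\begin{equation}\label{eq:up}
\phi_i(z)\le\phi_i(c-2\sigma\e)\le U_i+2.2\sigma\ell_i,\qquad
\phi_i(z-\sigma\e)\le\phi_i(c-3\sigma\e)\le U_i+3.3\sigma\ell_i .
\end{equation}
The first bound also applies to $2c-z$. By convexity, $\phi_i(c)\ge U_i-\gamma$ and $\gamma\le\sigma\ell_i/4$,
\begin{equation}\label{eq:low}
\phi_i(z)\ge2\phi_i(c)-\phi_i(2c-z)\ge U_i-3\sigma\ell_i .
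\end{equation}

(a) Let $\zeta_i(z)=(g,-p)$. Apply \eqref{eq:minorant} with $z'=z-\sigma\e$, and then \eqref{eq:up} and \eqref{eq:low}:
\[
p\sigma\le\phi_i(z-\sigma\e)-\phi_i(z)+\gamma\le7\sigma\ell_i .
\]
Since $\|g\|\le p$, we obtain $\|\xi\|\le7\sqrt2+1\le11$.

(b) We have $\ell\,\E\xi=\frac1m\sum_i\zeta_i(z)+G\e$. Average \eqref{eq:minorant} over $i$.

(c) If $w_i\ge t$, use the lag $w_i-t$ at $c+t\e$. By \eqref{eq:theta},
\[
\phi_i(c+t\e)\le U_i-\ell_i\int_0^t\exp(-u/t)\,du\le U_i-t\ell_i/2 .
\]
If $w_i<t$, then $\ell_i\le3G$ and $\phi_i(c+t\e)\le\phi_i(c)\le U_i$. In both cases $\phi_i(c+t\e)\le U_i-t(\ell_i-3G)/2$. Hence $\Phi(c+t\e)\le U(c)-t(\ell-5G)/2$, which is at most $U(c)-8\sigma\ell$ when $\ell\ge10G$. On the other hand, \eqref{eq:low} gives $\Phi(z)\ge U(c)-3\sigma\ell-G\sigma\ge U(c)-4\sigma\ell$. \qed

\section{Proof of results in Section \ref{sec:cvx}}\label{app:cvx}

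\subsection{Proof of Theorem \ref{thm:inner}}

\paragraph{Parameters}
We have $2D/\sigma=128\kappa\log M$ and $\kappa\ge\log M>1$. Therefore
\[
\log M\le T\le27\kappa^2,\qquad 2\beta/T\le\sigma,\qquad \gamma\le G\sigma/4,\qquad \sigma T\le D/2 .
\]
Also $\beta^2\ge\Gamma^2/(27G^2)\ge242\alpha^2$, so
\begin{equation}\label{eq:J}
\beta^2\le242\alpha^2J\le2\beta^2 .
\end{equation}
A direction is sampled only while $\|z-z^k\|\le\beta$, and then $\|q-c^k\|\le2\beta/T\le\sigma$. Thus Lemma \ref{lem:ref} applies to every $q$ and to $\bar q^k$.

\paragraph{Correctness and cost}
Since $\Gamma/2\ge Gt\log m$, a returned point satisfies $h(y)\le0$ by Lemma \ref{lem:lift}(c).

If $\|a^k-a^1\|\le17D$, then $\|c^k-a^1\|\le17D-16D/T$. All points evaluated in epoch $k$ lie within $t\le16D/T$ of $c^k$. By induction, every evaluated point has norm at most $\|\bar x\|+r+17D$. The procedure of Lemma \ref{lem:eval} is called at most $m+K(3m+J)$ times, and $TJ=\Oc(\kappa^2)$ by \eqref{eq:J}. This gives the query bound.

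\paragraph{One epoch}
Suppose $y^\star$ exists and put $z^\star=(y^\star,r)\in Z$. Then $\Phi(z^\star)\le-\Gamma$ by Lemma \ref{lem:lift}(b). Write $U^k=U(a^k)$, and consider a run that returns \texttt{none}. On this run
\begin{equation}\label{eq:mono}
\Gamma+\gamma\ge U^1\ge\dots\ge U^{K+1}>-\Gamma/2 .
\end{equation}
Fix an epoch $k$, with $J_k\le J$ steps and normalizer $\ell^k$, and let $z^{k+1}$ be the value of $z$ at its end. For step $j$, let $z_j$, $q_j$ and $\xi_j$ be the current iterate, query point and direction. Let $\bar\xi_j$ be the conditional mean of $\xi_j$ given the past, and set $b_j=2z_j-z^k-z^\star$.

For any $z'\in Z$, nonexpansiveness of $\Pi_Z$ gives
\[
\alpha\sum_j\ip{\xi_j}{z_j-z'}\le\tfrac12\|z^k-z'\|^2-\tfrac12\|z^{k+1}-z'\|^2+\tfrac{121}2\alpha^2J_k .
\]
Adding the cases $z'=z^\star$ and $z'=z^k$,
\begin{equation}\label{eq:regret}
\alpha\sum_j\ip{\xi_j}{b_j}\le\tfrac12\|z^k-z^\star\|^2-\tfrac12\|z^{k+1}-z^\star\|^2-\tfrac12\|z^{k+1}-z^k\|^2+121\alpha^2J_k .
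\end{equation}

For a lower bound, let $q^\star=(1-\frac1T)a^k+\frac1Tz^\star$. Then $q_j-q^\star=b_j/T$. By convexity and \eqref{eq:mono},
\[
\Phi(q^\star)\le(1-\tfrac1T)U^k-\tfrac\Gamma T\le U^k-\tfrac{\Gamma}{2T}.
\]
Lemma \ref{lem:ref}(b) and Jensen's inequality give
\[
\alpha\sum_j\ip{\bar\xi_j}{b_j}\ge\frac{\alpha J_kT}{\ell^k}\Big(\Phi(\bar q^k)-U^k+\frac{\Gamma}{2T}-\gamma\Big).
\]
Let $I_k$ be the indicator of $\ell^k\ge10G$. The choice of $a^{k+1}$ and Lemma \ref{lem:ref}(c) give $\Phi(\bar q^k)\ge U^{k+1}-\gamma+4\sigma\ell^kI_k$. Using $2\gamma T\le\Gamma/4$ and $\ell^k\ge G$,
\[
\alpha\sum_j\ip{\bar\xi_j}{b_j}\ge\alpha J_k\Big(\frac{\Gamma}{4\ell^k}+4\sigma TI_k\Big)-\frac{\alpha JT}{G}(U^k-U^{k+1}).
\]
If $I_k=0$, the first bracket is at least $\Gamma/(40G)=250\alpha$. If $I_k=1$, it is at least $4\sigma\log M=\Gamma/(16G)\ge250\alpha$. So in both cases
\begin{equation}\label{eq:progress}
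\alpha\sum_j\ip{\bar\xi_j}{b_j}\ge250\alpha^2J_k-\frac{\alpha JT}{G}(U^k-U^{k+1}).
\end{equation}

\paragraph{All epochs}
Let $S=\alpha\sum\ip{\bar\xi_j-\xi_j}{b_j}$, summed over all steps of the run. By \eqref{eq:mono} and \eqref{eq:J},
\[
\frac{\alpha JT}{G}(U^1-U^{K+1})\le2\cdot10^4\alpha^2JT\le165.5D^2 .
\]
Summing \eqref{eq:regret} and \eqref{eq:progress} over $k$ yields
\[
\sum_{k=1}^K\Big(121\alpha^2J_k+\tfrac12\|z^{k+1}-z^k\|^2\Big)\le166D^2+S .
\]
Every epoch has $J_k=J$ or $\|z^{k+1}-z^k\|>\beta$, so every summand is at least $\beta^2/2$. With $B=K/T\ge664$, the outcome \texttt{none} therefore implies $S\ge BD^2/2-166D^2\ge BD^2/4$.

After padding with zeros, $S$ is a sum of $KJ$ martingale differences. Since $\|b_j\|\le2D+\beta\le3D$, each lies in a conditionally fixed interval of length $66\alpha D$. By \eqref{eq:J}, $KJ\alpha^2\le BD^2/121$. The Azuma--Hoeffding inequality gives
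\[
\mathbb P\{S\ge BD^2/4\}\le\exp\Big(-\frac{(BD^2/4)^2}{2KJ(33\alpha D)^2}\Big)\le\exp\Big(-\frac B{288}\Big)\le\delta ,
\]
which completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:cvx}}

By \ref{A5}, $f$ has a minimizer in $\B(0,R)$. Let $\Delta_k=(3/4)^k\Delta$. We maintain a point $x$, initially $0$, with $f(x)\le f(0)$ and $f(x)-\min f\le\Delta_k$.

While $\Delta_k>\eps$, call Algorithm \ref{alg:inner} with $\bar x=x$, $\Gamma=\Delta_k/4$, $D_0=2R$, $h_i=f_i-f(x)+\Gamma$ and $V_i=h_i(0)+L_ir$. Then \ref{B1} holds and $G\le L+2\Delta/r$. A returned point lowers $f$ by at least $\Delta_k/4$, and we move to it. If \texttt{none} is returned, then $f(x)-\min f<2\Gamma=\Delta_k/2$, unless the call failed. Either way the invariant holds for $k+1$.

There are $\Oc(\log(2\kappa_\eps))$ calls, each with $\kappa=\Oc(\kappa_\eps+\log M)$. Divide $\delta$ equally among them and apply Theorem \ref{thm:inner}. \qed

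\section{Proof of results in Section \ref{sec:wc}}\label{app:wc}

\subsection{Proof of Theorem \ref{thm:main} and Remark \ref{rem:nolevel}}

In iteration $k$ each $h_i$ is convex, $h_i\le V_i$ on $\B(0,r)$ by \ref{A3}, and
\[
h(y)=f(y)+\rho\|y-x^k\|^2-f(x^k)+\Gamma .
\]
Thus $h(x^k)=\Gamma$. If $f(x^k)\le f(0)$, then $h(0)>0$ and \ref{B1} holds. A returned point satisfies
\begin{equation}\label{eq:descent}
f(x^k)-f(x^{k+1})\ge\Gamma+\rho\|x^{k+1}-x^k\|^2 .
\end{equation}
By induction $f(x^k)\le f(0)$ for all $k$, and there are at most $1+\Delta/\Gamma\le17\rho\Delta/\eps^2$ iterations.

Suppose $x^k$ is not $\eps$-stationary. By \eqref{eq:moreau}, $b:=\|\hat x^k-x^k\|>D_0$. The function $h$ is $\rho$-strongly convex with minimizer $\hat x^k$, so $h(\hat x^k)\le\Gamma-\rho b^2/2$. By convexity, $y^\star=x^k+(D_0/b)(\hat x^k-x^k)$ satisfies
\[
h(y^\star)\le\Gamma-\rho D_0b/2\le\Gamma-\rho D_0^2/2=-\Gamma .
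\]
By Theorem \ref{thm:inner}, the algorithm then stops at $x^k$ with conditional probability at most $\delta/(2k^2)$. These probabilities sum to less than $\delta$.

It remains to count queries. By \ref{A5}, $\|x^k\|\le R$. Since $\Gamma\le\Delta$,
\[
G=L+\frac{f(0)-f(x^k)+\Gamma+\rho(\|x^k\|+r)^2}{r}\le4\Lambda .
\]
Hence $\kappa\le32\Lambda/\eps+\log M$. From $R\ge r$ we get $\Lambda\ge\rho R$ and $\Lambda\ge2\sqrt{\rho\Delta}\ge2\eps$. Consequently both $k$ and $G(\|x^k\|+r)/\Gamma$ are $\Oc(\Lambda^2/\eps^2)$. Since $\log^2M=\Oc(m)$, Theorem \ref{thm:inner} bounds the cost of one iteration by
\[
\Oc\Big(\big[m(\Lambda/\eps)^{2/3}+(\Lambda/\eps)^2\big]\log^4\tfrac{m\Lambda}{\eps\delta}\Big).
\]
This includes the evaluation of $f(x^k)$ and of the $f_i(0)$, and proves the theorem.

The right side of \eqref{eq:descent} is at least $\frac\eps2\|x^{k+1}-x^k\|$, so $\|x^k\|\le2\Delta/\eps$. We used \ref{A5} only to bound $\|x^k\|$, and the remark follows. \qed

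\section{Proof of results in Section \ref{sec:lower}}\label{app:lower}

We omit the chain index $p$ when discussing a single chain. Put
\[
\tau_j:=-\frac{\partial W}{\partial u_j}=\chi(u_{j-1}+1)\chi'(u_j-\eta)+\chi'(u_j+1)\chi(u_{j+1}-\eta),
\]
where the last term is absent for $j=NT$. We have $0\le\chi\le2$ and $0\le\chi'\le1$, and $\chi'$ is $1$-Lipschitz. Hence $-4d\le W\le0$, $\|\nabla W\|\le4\sqrt d\le A/2$, and $\nabla W$ is $6$-Lipschitz.

Moreover $\chi(1-\eta)\ge0.45$, $\chi'(s)\ge0.8s$ on $[0,1]$, and $\chi'\ge0.8$ on $[1-\eta,2]$. So for $u\in\mathcal U$,
\begin{equation}\label{eq:force}
\tau_j\ge\tfrac13(u_j-\eta)_+,\qquad\text{and}\qquad \tau_j\ge\tfrac13\ \text{ if }u_{j+1}=1 .
\end{equation}
The function $C_i:=F_i-W$ is convex, and
\begin{equation}\label{eq:C}
C_i(u,v)\ge A\dist(u,\mathcal U)+A|v| .
\end{equation}

\subsection{Proof of Lemma \ref{lem:reg}}

The map $x\mapsto z(x)$ is affine and $1$-Lipschitz. Weak convexity with modulus $6$ therefore passes from $F_i$ to $f_i$.

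At $z(0)$, all links and the piece $-v$ are at most $-2r_0$. They are $\sqrt3$-Lipschitz, so they remain negative for $\|x\|\le r_0$. In particular $C_i(z(0))=2Ar_0=2d$. Since $F_i$ is $6mA$-Lipschitz,
\[
-4d\le F_i(z(x))\le2d+6mA\|x\| .
\]
It follows that
\begin{equation}\label{eq:cap}
\text{the cap is strictly inactive for }\|x\|\le8\sqrt d\text{ and strictly dominant for }\|x\|\ge32\sqrt d .
\end{equation}
As $r_0\le\sqrt d/8$, on $\B(0,r_0)$ we have $f_i=W+A\dist(u,\mathcal U)+Av$, which is $3A$-Lipschitz.

Finally, $f(0)\le2d$ and $f(x)\ge-4d+A(\|x\|-8\sqrt d)_+$. These give the bound on the gap and, since $6d/A\le\sqrt d$, the bound on the level set. \qed

\subsection{Proof of Lemma \ref{lem:slope}}

\paragraph{Removing the radial terms}
Let $z=z(x)=(u,v)$ and $z_0=z(0)$. Every point of $\mathcal U\times\{0\}$ is within $1.5\sqrt d$ of $z_0$, and $C_i(z_0)\le A\sqrt d/4$. By \eqref{eq:C}, $C_i(z)-C_i(z_0)\ge A(\|z-z_0\|-2\sqrt d)$.

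For $g=(g_u,g_v)\in\partial F_i(z)$, let $\tilde g=(Qg_u,g_v)$ be the corresponding subgradient in $x$. Then $\|\tilde g\|=\|g\|$. Convexity of $C_i$ and $\|\nabla W\|\le A/2$ give
\begin{equation}\label{eq:radial}
\ip{\tilde g}{x}=\ip g{z-z_0}\ge\tfrac A2\|z-z_0\|-2A\sqrt d .
\end{equation}
The same holds for subgradients of $F=\frac1m\sum_iF_i$.

Suppose $\|x\|>8\sqrt d$. The cap has positive radial derivative, so every subgradient of every $f_i$ has inner product at least $A\|x\|-2A\sqrt d\ge\frac34A\|x\|$ with $x$. This contradicts the hypothesis. Thus $\|x\|\le8\sqrt d$.

By \eqref{eq:cap}, the small subgradient of $f$ equals $\tilde g+\mu x$ with $g\in\partial F(z)$ and $\mu\ge0$, where $\mu=0$ unless $\|x\|=8\sqrt d$. We have $\ip{\tilde g}x\ge-4\sqrt d\|g\|$. This follows from \eqref{eq:radial} if $\|z-z_0\|\ge4\sqrt d$, and from Cauchy--Schwarz otherwise. Hence $\|\tilde g+\mu x\|^2\ge\frac34\|g\|^2$, and
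\begin{equation}\label{eq:small}
\|g\|^2\le PT/7500 .
\end{equation}

\paragraph{The penalties vanish}
If $-v$ or some link were positive, one component would contribute $-2A$ to $g_v$ through its maximum, giving $g_v\le-A$. So $v\ge0$ and every drop $u_{j-1}-u_j$ is at most $b:=\frac1T+v$.

The links contribute $\sum\lambda_j\nabla\psi_j$ to $g$, where $\lambda_j\ge0$, and $\lambda_j>0$ only if $u_{j-1}-u_j=b$. Put $\lambda_{NT+1}=0$. If $v>0$, then $g_v=A-\sum\lambda_j$, with the sum taken over all chains.

Let $\nu=u-\Pi_{\mathcal U}(u)$ and $\nu_0=0$. Each $\nu_j$ is the same nondecreasing function of $u_j$, so $\lambda_j(\nu_{j-1}-\nu_j)\ge0$. Thus $\ip{g_u}{\nu}\ge(A-A/2)\|\nu\|$, and \eqref{eq:small} forces $u\in\mathcal U$. The distance term then contributes a normal vector to $\mathcal U$, so
\begin{equation}\label{eq:balance}
-g_j\ge\tau_j+\lambda_j-\lambda_{j+1}\qquad\text{whenever }u_j<1 .
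\end{equation}

\paragraph{Segments}
In each chain, divide the indices with $u_j<1$ into \emph{segments} by joining $j-1$ and $j$ when $\lambda_j>0$. Every $j$ with $\lambda_j>0$ lies in a segment. If $k$ is the last index of a segment, then $\lambda_{k+1}=0$. The entries of a segment decrease in steps of exactly $b$ and are at least $-\eta$.

Let $I$ be a segment with $l$ indices and mean entry $\mu_I$, and let $g_I$ be the restriction of $g$ to $I$. Summing \eqref{eq:balance} from any $j\in I$ to the end of $I$ gives
\[
\lambda_j+\sum_{k\in I,\,k\ge j}\tau_k\le\sqrt l\,\|g_I\| .
\]
Together with \eqref{eq:force}, this yields
\begin{equation}\label{eq:seg}
\sqrt l\,(\mu_I-\eta)\le3\|g_I\|,\qquad \sum_{j\in I}\lambda_j\le l^{3/2}\|g_I\| .
\end{equation}

\paragraph{The case $v>0$ is impossible}
If $l\ge2$, then $\mu_I-\eta\ge\frac{l-1}{2T}-2\eta\ge\frac l{5T}$. By \eqref{eq:seg}, $\sum_{j\in I}\lambda_j\le15T\|g_I\|^2$.

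If $I=\{j\}$ and $\lambda_j>0$, then $u_{j-1}=1>u_j$ and $\lambda_j\le|g_j|$. Between two such positions in a chain there is an index $k$ with $u_k<1=u_{k+1}$. There $\lambda_{k+1}=0$, so $|g_k|\ge1/3$ by \eqref{eq:force} and \eqref{eq:balance}. The number of these singleton segments is thus at most $P+9\|g\|^2$. Altogether,
\[
8PT^2=A\le|g_v|+15T\|g\|^2+\sqrt{P+9\|g\|^2}\,\|g\|\le2PT+PT^2/500
\]
by \eqref{eq:small}, which is false.

\paragraph{The case $v=0$}
Now every drop is at most $1/T$. A chain that has an entry at most $1/2$ must have at least $T/2-1\ge T/4$ entries in $(1/2,1)$. A segment containing an entry in $(1/2,1)$ has $\mu_I-\eta\ge\frac14-\frac32\eta\ge\frac15$, so $l\le225\|g_I\|^2$ by \eqref{eq:seg}.

If at least $P/2$ chains had an entry at most $1/2$, we would get $PT/8\le225\|g\|^2$, contradicting \eqref{eq:small}. Hence in at least half of the chains all entries exceed $1/2$. \qed

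\subsection{Proof of Lemma \ref{lem:hide}}

Fix the algorithm's seed. We may assume that it makes exactly $K$ queries, and we treat its output as query $K+1$.

\paragraph{Virtual runs}
Label each reply by the branch that produces it: the cap, the piece $0$, the piece $-v$, or one of the $d$ links. Fix a sequence $\omega$ of $K$ labels. Let $S_k(\omega)$ consist of the coordinates $(p,j)$ such that $j\le T$, or some link $(p,j')$ with $j'\ge j$ is among the first $k$ labels. This set is a prefix of each chain.

The \emph{virtual run} of $\omega$ answers query $k$ using the branch $\omega_k$, with the columns of $Q$ outside $S_k(\omega)$ replaced by zero. It does not involve the owners. Its query $k+1$ depends only on the columns in $S_k(\omega)$. Given these, each other column is uniform on the unit sphere of a space of dimension at least $n-1-d$. By spherical concentration, its inner product with a fixed vector of norm at most $32\sqrt d$ exceeds $\eta$ in absolute value with probability at most
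\[
2\exp\big(-(n-1-d)\eta^2/(2048d)\big).
\]
Take a union bound over the $(d+3)^K$ sequences, the $K+1$ queries and the $d$ columns. For large $n$, the following holds with probability at least $15/16$ over $Q$:
\begin{equation}\label{eq:good}
\begin{gathered}
\text{in every virtual run and for every $k$, query $k+1$ is a point $x$ such that}\\
\|x\|>32\sqrt d,\quad\text{or}\quad |u_{p,j}(x)|\le\eta\ \text{ for all }(p,j)\notin S_k(\omega).
\end{gathered}
\end{equation}
Fix such a $Q$.

\paragraph{The real run}
We claim that, for any owners, the real run equals the virtual run of its own labels, and that $|S_k|\le|S_{k-1}|+1$. Suppose this holds before query $k$, which is made at $x$.

If $\|x\|>32\sqrt d$, the reply comes from the cap by \eqref{eq:cap} and does not involve $Q$. Otherwise, by \eqref{eq:good}, all coordinates outside $S_{k-1}$ lie in $[-\eta,\eta]$. The coordinates outside $S_k$ form a suffix of each chain, and $\chi=\chi'=0$ on $(-\infty,0]$. Setting these coordinates to zero therefore changes neither $W$, nor the distance term, nor their returned gradients, which vanish in these coordinates. The labeled piece involves only coordinates in $S_k$. So the real and virtual replies agree.

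A link with both coordinates outside $S_{k-1}$ is at most $2\eta-\frac1T-v<-v$, so it is never maximal. Hence at most one coordinate is added, and the claim follows.

We have $|S_0|=PT\le d/8$. By \eqref{eq:good}, it suffices to show $|S_K|-|S_0|\le d/4$. This is immediate if $K\le d/4$.

\paragraph{Finding the owners}
Let $P=1$ and $K\le md/256$. Start a counter at $j=T$, and increase it by one whenever the algorithm queries the owner of link $j+1$. Call the queries from one increase up to and including the next a \emph{stage}.

By induction, $S_k\subseteq\{1,\dots,j\}$ after each query, because links beyond $j+1$ are never maximal. For the same reason, until the current stage ends, all replies so far are determined by the owners of links $1,\dots,j$. The owner of link $j+1$ is uniform and independent of these. So each stage is completed within $m/32$ queries with probability at most $1/32$. Call such a stage \emph{short}.

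If $|S_K|-|S_0|>d/4$, then $\lceil d/4\rceil$ stages were completed. At most $32K/m\le d/8$ of them are not short, so at least half of the first $\lceil d/4\rceil$ stages are short. By Markov's inequality this has probability at most $1/16$. Adding the failure probability of \eqref{eq:good} and averaging over the seed completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

Let $\eps_0=\sqrt{PT}/100$, and suppose $x$ is $\eps_0$-stationary for the instance \eqref{eq:hard} with modulus $6$. By \eqref{eq:moreau}, Lemma \ref{lem:slope} applies to $\hat x$, and $\|x-\hat x\|\le\eps_0/12$. In particular $\|x\|\le32\sqrt d$.

If $5d/8$ coordinates of $u(x)$ were in $[-\eta,\eta]$, then $u(x)$ and $u(\hat x)$ would differ by at least $\frac12-\eta$ in at least $d/8\ge PT$ coordinates. This contradicts $\|x-\hat x\|\le\eps_0/12$. So an algorithm within the budget of Lemma \ref{lem:hide} succeeds with probability at most $1/8$ on the random instance. The same is then true on some fixed instance.

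Now replace $f_i$ by $a_1f_i(\cdot/a_2)$, where $a_1=6\eps^2/(\rho\eps_0^2)$ and $a_2=6\eps/(\rho\eps_0)$. The modulus becomes $\rho$, and $\eps_0$-stationary points correspond to $\eps$-stationary points. By Lemma \ref{lem:reg}, assumptions \ref{A3} to \ref{A5} hold with
\[
\Delta'=\frac{360000\,N\eps^2}{\rho},\qquad L'=2400\sqrt{PT^3}\,\eps,\qquad r'=\frac{\Delta'}{2L'},\qquad R'=9\sqrt{\Delta'/\rho}.
\]
Choose the largest $N$ with $\Delta'\le\Delta/81$. For small $c$ we have $N\ge8$, $\Delta'\ge\Delta/162$ and $N=\Omega(\rho\Delta/\eps^2)$.

Put $B=(L/(10^6\eps))^2$. If $PT^3\le B$, then $L'\le L/324$, so $r'\ge\Delta/L=r$. Also $R'\le R$. The instance thus satisfies \ref{A1} to \ref{A5} with the prescribed constants.

Consider the two choices
\[
(P,T)=\big(1,\lfloor B^{1/3}\rfloor\big)\qquad\text{and}\qquad(P,T)=\big(\lfloor B/64\rfloor,4\big).
\]
For large $C$, both satisfy $P\ge1$, $T\ge4$ and $N\le PT^3\le B$. The corresponding budgets in Lemma \ref{lem:hide} are
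\[
\frac{mNT}{256}=\Omega\Big(\frac{\rho\Delta}{\eps^2}\,m\Big(\frac L\eps\Big)^{2/3}\Big)\qquad\text{and}\qquad NP=\Omega\Big(\frac{\rho\Delta}{\eps^2}\Big(\frac L\eps\Big)^2\Big).
\]
Taking the choice with the larger budget, and decreasing $c$ if necessary, proves the theorem. \qed

\end{document}
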